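# WHY CAN LATE SCALING FAIL TO UNDO DATA POLLUTION? A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) models the feedback between AI adoption and the dilution of training evidence. That paper's main theorem describes a race: a high-scale learner deployed at once drives dilution to zero, whereas the same learner deployed after a weaker one can leave dilution at 0.6 or more forever. The original proof uses two slanted trapping regions, three cubic polynomials, Bendixson's criterion, and the Poincaré–Bendixson theorem. We prove the full theorem, with the same rates, by one-variable calculus. Adoption cannot fall to $1/5$, and this gives a single lower bound on the growth of dilution that serves at both scales. The argument also covers the original initial point, with 0.7 in place of 0.6, and extends to general link functions when curation is weak.

## 1 INTRODUCTION

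A deployed model helps to produce the data on which its successors are trained. A weak model may therefore leave damage that a stronger successor sustains, even though the successor would never have caused it. Anonymous (2027), which we call the *source paper*, makes this precise in a planar system of differential equations. Its main result, the *scaling–dilution race* (Theorem 3 there), gives two histories with the same initial state and final scale but different long-run outcomes.

The original proof shows that the low-scale trajectory accumulates at a degraded equilibrium. This requires locating the equilibrium and excluding periodic orbits. The theorem, however, needs only that dilution passes a certain level and does not come back.

This suggests a question: *Can the race be proved without finding out where the degraded trajectory ends up?*

**Related work.** The model, the theorem, the rates we use, and the argument that early scaling sends dilution to zero all come from the source paper. We know of no other proof of the theorem. Trapping a trajectory by checking signs on a boundary is classical (Nagumo, 1942; Redheffer & Walter, 1975), and Kiers & Jones (2018) apply it to systems with a changing parameter. Appendix A gives a closer comparison.

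**Our contributions.** We give a short, self-contained proof of the race (Theorem 1). The step missing from the original proof is a positive lower bound on adoption that holds whatever the dilution is. Once this bound is available, the problem is one-dimensional. The proof also shows that *every* sufficiently late switch leads to persistent dilution. Two extensions, which Theorem 1 does not need, treat the source paper's exact initial point (Proposition 1) and general link functions (Theorem 2).

## 2 MODEL

**The canonical system.** The state $(z,u)\in[0,1]^2$ consists of the dilution $z$ of the evidence and the share $u$ of production that is model-assisted. The parameters are the learner scale $s>0$, the quality $q_{\rm hum}<1$ of unassisted production, and positive rates $\mu$ (curation), $\kappa$ (adoption), and $\lambda$ (abandonment). With $x_+=\max(x,0)$, equation (6) of the source paper is

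$$\boxed{\dot z=-\mu z+u(1-z)\,(e^{-s}z+q_{\rm hum}-1)_+,\qquad \dot u=\kappa(1-e^{-s}z)(1-u)-\lambda u.}\tag{1}$$

An equilibrium with $z=0$ is called *clean*. The vector field is locally Lipschitz. It has $\dot z=0$ on the side $z=0$ of the square and points inward across the other three sides. Solutions starting in the square are therefore unique and remain in it for all $t\ge0$.

**Barriers.** We use the following fact about a differentiable function $x(t)$.

> If $x(0)\ge c$, and $\dot x>0$ whenever $x=c$, then $x(t)>c$ for all $t>0$.

Indeed, $x>c$ for small $t>0$, and at a first return to $c$ we would have $\dot x\le0$. We call such a level $c$ a *barrier* for $x$.

## 3 THEORETICAL RESULTS

**The race between scale and dilution.** The source paper asserts that some positive rates and some initial point have the two properties below, with a dilution level $z^*\ge0.6$. We state the result with explicit choices.

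**Theorem 1 (Scaling–dilution race; Anonymous, 2027, Theorem 3).** *In eq. (1), let $q_{\rm hum}=0.95$, $s_{\rm low}=0.3$, and $s_{\rm high}=1$. Take*

$$\mu=\tfrac1{50},\qquad \kappa=\lambda=\tfrac12,\qquad (z_0,u_0)=(0.13,\tfrac12),\qquad z^*=0.6 .$$

1. *The $s_{\rm high}$-trajectory from $(z_0,u_0)$ converges to a clean equilibrium.*
2. *The $s_{\rm low}$-trajectory from $(z_0,u_0)$ reaches a point $(z',u')$ such that every $s_{\rm high}$-trajectory starting near enough to $(z',u')$ has $z(t)\ge z^*$ for all $t\ge0$.*

*Moreover, the state of the $s_{\rm low}$-trajectory at any sufficiently late time can serve as $(z',u')$.*

**Proof:** We use $2.6<e<3$ and $0.7<e^{-0.3}<0.75$. The latter follows from $1-x<e^{-x}<1-x+x^2/2$ for $x>0$.

*Item 1.* At $s=1$, the positive part in eq. (1) vanishes for $z\le0.13<e/20$. Hence $z(t)=0.13\,e^{-t/50}\to0$. Also, $w=u-\frac12$ satisfies $\dot w=-w-z(1-u)/(2e)$. The last term tends to zero, so $w\to0$. The limit is the clean equilibrium $(0,\frac12)$.

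*Item 2.* There are three steps.

(i) **Adoption stays above $1/5$.** At either scale $1-e^{-s}z>\frac14$, so at $u=\frac15$ we have $2\dot u>\frac14\cdot\frac45-\frac15=0$. Thus $\frac15$ is a barrier for $u$. On any trajectory that starts with $u>\frac15$, eq. (1) therefore gives

$$\frac{\dot z}{z}\ \ge\ \frac15\cdot\frac25\Big(e^{-s}-\frac1{20z}\Big)-\frac1{50}\ =\ \frac2{25}\Big[e^{-s}-\frac1{20z}-\frac14\Big]\qquad\text{whenever }0<z\le\tfrac35. \tag{2}$$

(ii) **At the low scale, dilution passes $3/5$.** For $s=0.3$ and $\frac18\le z\le\frac35$, the square bracket in eq. (2) exceeds $0.7-0.4-0.25=0.05$, so $\dot z>z/250$. Starting from $z_0>\frac18$, dilution thus grows at least exponentially until it passes $\frac35$, which is then a barrier. At all sufficiently late times the trajectory lies in

$$R=(\tfrac35,1]\times(\tfrac15,1].$$

(iii) **At the high scale, dilution cannot return.** For $s=1$ and $z=\frac35$, the square bracket exceeds $\frac13-\frac1{12}-\frac14=0$. So $\frac35$ is again a barrier for $z$, and no $s_{\rm high}$-trajectory leaves $R$. Since $R$ is open in $[0,1]^2$, any point of $R$ reached in step (ii) can serve as $(z',u')$. □

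**The original initial point.** The source paper's theorem leaves the initial point free. Its proof uses the rates above with the point $(0.13,0)$, and traps dilution at $0.675$ or more. Our choice $u_0=\frac12$ saves only a short estimate of how quickly adoption begins. Appendix B.1 supplies that estimate and obtains a higher dilution level.

**Proposition 1 (Starting from zero adoption).** *Items 1 and 2 of Theorem 1 also hold, with the same rates, for $(z_0,u_0)=(0.13,0)$ and $z^*=0.7$.*

**General link functions.** Equation (1) is a special case of the source paper's reduced system

$$\dot z=u\,\bar\Delta_s(z)(1-z)-\mu z,\qquad \dot u=\kappa\bar A_s(z)(1-u)-\lambda u. \tag{3}$$

Here $\bar\Delta_s$ and $\bar A_s$ are continuous and non-negative. The function $\bar\Delta_s(z)$ is non-decreasing in $z$ and non-increasing in $s$, and the reverse holds for $\bar A_s(z)$. Solutions need not be unique, so the next statement refers to every solution in $[0,1]^2$.

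**Theorem 2 (The race for general links).** *Suppose that $s_{\rm low}<s_{\rm high}$ and $z_0\in(0,1)$ satisfy*

$$\bar\Delta_{s_{\rm high}}(z_0)=0<\bar\Delta_{s_{\rm low}}(z_0),\qquad \bar\Delta_{s_{\rm high}}(1)>0,\qquad \bar A_{s_{\rm low}}(1)>0 .$$

*Fix any $\kappa,\lambda>0$, $u_0\in(0,1]$, and $z^*<1$. Then the conclusions of Theorem 1 hold for eq. (3) for all sufficiently small $\mu>0$.*

The proof, in Appendix B.2, repeats the three steps above. In the canonical system, the choice $z_0=(1-q_{\rm hum})e^{s_{\rm high}}$ meets the hypotheses whenever this number is below 1, which is the source paper's relevance assumption at $s_{\rm high}$. The race therefore occurs for every such pair of scales $0<s_{\rm low}<s_{\rm high}$.

## 4 CONCLUSION, LIMITATIONS, AND FUTURE WORK

The race follows from a lower bound on adoption. With adoption bounded below, the weak learner raises dilution to a level at which even the strong learner creates it faster than curation removes it.

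Like the original theorem, our results assert persistent dilution and do not identify the limit of the degraded trajectory. They also do not locate the critical switching time, and the range of $\mu$ obtained in Theorem 2 is only sufficient. Finding the exact range would require closer control of adoption than a constant lower bound provides.

## AI USE STATEMENT

An AI system produced this paper, including its proofs.

## REPRODUCIBILITY STATEMENT

Every calculation can be checked by hand. No numerical solver or computer algebra is used, and no result of the source paper is assumed.

## REFERENCES

Anonymous. Can scaling undo AI-induced data pollution? Under double-blind review for the *International Conference on Learning Representations*, 2027.

Peter Ashwin, Clare Perryman, and Sebastian Wieczorek. Parameter shifts for nonautonomous systems in low dimension: Bifurcation- and rate-induced tipping, 2015. arXiv:1506.07734.

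Claire Kiers and Christopher K. R. T. Jones. On conditions for rate-induced tipping in multi-dimensional dynamical systems, 2018. arXiv:1810.02808.

Mitio Nagumo. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proceedings of the Physico-Mathematical Society of Japan (3)*, 24:551–559, 1942.

Buddhika Nettasinghe and Kang Zhao. Dynamics of human-AI collective knowledge on the web: A scalable model and insights for sustainable growth. In *Proceedings of the ACM Web Conference*, 2026. arXiv:2601.20099.

R. M. Redheffer and W. Walter. Flow-invariant sets and differential inequalities in normed spaces. *Applicable Analysis*, 5(2):149–161, 1975.

Hal L. Smith and Horst R. Thieme. *Dynamical Systems and Population Persistence*. American Mathematical Society, 2011.

## A DETAILED RELATION TO PRIOR WORK

**The original proof.** We keep the plan of the source paper's Appendix B.4, which is to bring the low-scale trajectory into a region that the high-scale dynamics cannot leave. The two proofs carry out this plan differently.

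| Task | Source paper | This paper |
|---|---|---|
| Confine the low-scale trajectory | Slanted quadrilateral; positivity of a cubic | Barriers $u=\frac15$ and $z=\frac18$ |
| Reach high dilution | Numerical solution of a second cubic; Bendixson's criterion; Poincaré–Bendixson theorem | $\dot z>z/250$ |
| Trap the high-scale trajectory | Another slanted quadrilateral; positivity of a third cubic | $e<3$ |

The source paper considers vertical boundaries and rejects them, because the field cannot point inward along the whole of such a line when $\mu>0$. The obstruction is that $\dot z=-\mu z<0$ at $u=0$. Step (i) removes it by keeping trajectories away from the bottom of the square.

The source paper also writes dilution production per unit of dilution as a product of three factors, in order to find equilibria (its eq. (8)). Our eq. (2) bounds the same factors along trajectories.

**Invariant regions and tipping.** The barrier fact in Section 2 is the simplest case of the invariance theory of Nagumo (1942) and Redheffer & Walter (1975). Bounding a per-capita growth rate from below is a standard way to prove persistence in population models (Smith & Thieme, 2011). We claim neither technique as new.

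Ashwin et al. (2015) and Kiers & Jones (2018) study how the schedule of a parameter change selects an attractor. The closest argument to ours is Proposition 5.4 of Kiers & Jones, which traps a trajectory of a monotone system in an orthant without identifying its limit. System (1) is not monotone, since adoption promotes dilution while dilution suppresses adoption. The lower bound on adoption takes the place of monotonicity here.

**Other feedback models.** Nettasinghe & Zhao (2026) couple archive quality, model skill, and demand in a five-variable model whose regimes they study numerically. They do not treat eq. (1).

## B PROOFS FOR SECTION 3

### B.1 Proof of Proposition 1

**Proof:** The proof of item 1 did not use the value of $u_0$, so only item 2 remains.

**Adoption passes $1/4$ quickly.** Suppose that $u\le\frac14$ throughout $[0,\frac32]$ on the low-scale trajectory. On this interval $\dot z\le uz(1-z)\le\frac1{16}$, so $z\le0.13+\frac3{32}<\frac14$ and $e^{-s}z<\frac15$. Then $2\dot u\ge\frac45\cdot\frac34-\frac14=\frac7{20}$, which gives $u(\frac32)\ge\frac{21}{80}>\frac14$, a contradiction. Hence $u(t_0)>\frac14$ for some $t_0\le\frac32$. Since $\dot z\ge-z/50$, we also have $z(t_0)\ge0.13\,e^{-0.03}\ge0.13\cdot0.97>\frac18$.

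**The three steps.** Let $R'=(0.7,1]\times(\frac14,1]$.

(i) At $u=\frac14$ we have $\dot u>0$ provided $e^{-s}z<\frac23$. This condition holds at the low scale for $z\le0.7$, and at the high scale for all $z$. For $u\ge\frac14$ and $0<z\le0.7$,

$$\frac{\dot z}{z}\ \ge\ \frac14\cdot\frac3{10}\Big(e^{-s}-\frac1{20z}\Big)-\frac1{50}\ =\ \frac3{40}\Big[e^{-s}-\frac1{20z}-\frac4{15}\Big].$$

(ii) If $z(t_0)>0.7$, the low-scale trajectory is already in $R'$. Otherwise, note that for $z\ge\frac18$ the square bracket exceeds $0.7-0.4-\frac4{15}=\frac1{30}$. From time $t_0$, and for as long as $z\le0.7$, we therefore have $u>\frac14$, $z>\frac18$, and $\dot z>z/400$. The trajectory thus reaches $z=0.7$ with $u>\frac14$ and $\dot z>0$, and enters $R'$.

(iii) At the high scale and $z=0.7$, the bound $e<2.8$ shows that the square bracket exceeds $\frac5{14}-\frac1{14}-\frac4{15}>0$. Together with (i), this shows that no high-scale trajectory leaves $R'$, which is open in $[0,1]^2$. □

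### B.2 Proof of Theorem 2

**Proof:** Choose $m\in(0,u_0)$ small enough that $\kappa\bar A_{s_{\rm low}}(1)(1-m)>\lambda m$. By continuity, choose $c$ with $\max(z_0,z^*)<c<1$ and $\bar\Delta_{s_{\rm high}}(c)>0$. Set

$$\delta=\min\{\bar\Delta_{s_{\rm low}}(z_0),\,\bar\Delta_{s_{\rm high}}(c)\}>0,\qquad \mu_0=m\delta(1-c),$$

and let $0<\mu<\mu_0$.

*Item 1.* At the high scale, $\dot z=-\mu z$ for $z\le z_0$. The barrier fact, applied to $-z$, keeps $z\le z_0$, so $z(t)=z_0e^{-\mu t}$. Let $h(t)=\kappa\bar A_{s_{\rm high}}(z(t))$, which tends to $h_\infty=\kappa\bar A_{s_{\rm high}}(0)$. Then $w=u-h_\infty/(h_\infty+\lambda)$ satisfies

$$\dot w=-(h_\infty+\lambda)w+(h(t)-h_\infty)(1-u).$$

The last term tends to zero, so $w\to0$. The trajectory converges to the clean equilibrium $(0,h_\infty/(h_\infty+\lambda))$.

*Item 2.* At both scales $\bar A_s(z)\ge\bar A_{s_{\rm low}}(1)$, so $m$ is a barrier for $u$. Whenever $u\ge m$, $z\le c$, and $\bar\Delta_s(z)\ge\delta$, eq. (3) gives

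$$\dot z\ge\mu_0-\mu>0 .$$

At the low scale this holds for all $z\in[z_0,c]$, so the trajectory enters $(c,1]\times(m,1]$ in finite time and stays there. At the high scale it holds at $z=c$, so no trajectory leaves this rectangle. The rectangle is open in $[0,1]^2$ and $c>z^*$, which proves item 2 for every sufficiently late switch. □
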